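# A short convergence proof for an iterative method for triple hierarchical variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sahu, Kang, Sagar and Kumar proved strong convergence of an explicit method for a triple hierarchical variational inequality involving a sequence of nearly nonexpansive mappings in a Hilbert space. They assume a Hölder error bound, slowly varying data, bounded iterates and a decay rate for a projection residual. We give a short, self-contained proof of their full theorem, under somewhat weaker assumptions of the same kind. One inequality both locates the weak cluster points and gives convergence in norm. Neither the demiclosedness principle nor maximal monotone operators are used.

**MSC:** 47J20; 47J25

**Keywords:** error bound; metric projection; sequence of nearly nonexpansive mappings; triple hierarchical variational inequality

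## 1 Introduction

Given a nonempty closed convex set $K$ in a real Hilbert space $H$ and a mapping $M:K\to H$, the variational inequality of Stampacchia [1] asks for an element of
$$\operatorname{Sol}(K,M)=\{p\in K:\langle Mp,w-p\rangle\ge0\ \text{ for all } w\in K\}.$$
The problem is called hierarchical when $K$ is the fixed point set of a nonexpansive mapping (see [2]). It is called triple hierarchical when $K$ is itself the solution set of a hierarchical problem (see [3]).

Yao *et al.* [4] approximated minimum norm solutions of hierarchical problems by a scheme with two vanishing parameters. Ceng *et al.* [5] carried that scheme over to triple hierarchical problems with a strongly monotone operator. Related methods appear in [6, 7] and, for trilevel optimization in finite dimensions, in [8].

Let $C\subset H$ be nonempty, closed and convex, and let $0\le a_n\to0$. Following [9], mappings $T_n:C\to C$ form a *sequence of nearly nonexpansive mappings* with respect to $\{a_n\}$ when
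$$\|T_nx-T_ny\|\le\|x-y\|+a_n\qquad(x,y\in C,\ n\in\mathbb N).$$
Sahu *et al.* [10, Theorem 3.1] extended the explicit schemes of [4, 5] to such sequences. The three levels of their problem are
$$D=\bigcap_{n}\operatorname{Fix}(T_n)\cap\operatorname{Sol}(C,A),\qquad \Omega=\operatorname{Sol}(D,\mu F-\gamma S),\qquad x^*\in\operatorname{Sol}(\Omega,\mu F-\gamma g),\tag{1.1}$$
with data as in Theorem 3.1 below. Their proof has seven steps. It uses the demiclosedness principle to place weak cluster points in $\bigcap_n\operatorname{Fix}(T_n)$, a maximal monotone operator to place them in $\operatorname{Sol}(C,A)$, and a long expansion of a difference quotient to place them in $\Omega$. A further estimate then gives convergence in norm.

The aim of this note is to remove all three arguments about cluster points. The error bound, which is needed for the last estimate in any case, already puts the cluster points in $D$. The inequality behind that estimate, written at an arbitrary point of $D$ rather than at $x^*$, puts them in $\Omega$. The resulting proof covers the whole of [10, Theorem 3.1] and dispenses with several of its hypotheses. As in [10], we assume that the iterates are bounded and that a projection residual decays at a prescribed rate. Remark 3.2 records what the proof takes from earlier work.

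## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $\omega_w(\{x_n\})$ for the set of weak subsequential limits of $\{x_n\}$, and $d(x,K)$ for the distance from $x$ to $K$. For a nonempty bounded set $B\subset C$, put
$$\mathcal D_B(T_m,T_n)=\sup_{x\in B}\|T_mx-T_nx\|.$$

A mapping $M$ is *monotone*, *$\eta$-strongly monotone* or *$\alpha$-inverse strongly monotone* ($\eta,\alpha>0$) when $\langle Mx-My,x-y\rangle$ is always at least $0$, $\eta\|x-y\|^2$ or $\alpha\|Mx-My\|^2$, respectively. In the last case $M$ is $1/\alpha$-Lipschitzian. A *nonexpansive* mapping has Lipschitz constant $1$, and a *$\rho$-contraction* has Lipschitz constant $\rho\in(0,1)$. By the Cauchy–Schwarz inequality, $M$ is monotone whenever $I-M$ is nonexpansive.

Let $K$ be nonempty, closed and convex. The metric projection $P_K$ is nonexpansive, and $P_Kx$ is the unique point of $K$ with
$$\langle x-P_Kx,\,w-P_Kx\rangle\le0\qquad(w\in K).\tag{2.1}$$
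Hence
$$\operatorname{Sol}(K,M)=\operatorname{Fix}\big(P_K(I-tM)\big)\qquad(t>0).\tag{2.2}$$

We also use Banach's contraction principle, the existence of weak cluster points of bounded sequences, and the weak closedness of closed convex sets. The only other tools are two classical lemmas, whose proofs we include.

**Lemma 2.1** (Minty [11]) *If $K$ is nonempty, closed and convex and $M:K\to H$ is monotone and continuous, then*
$$\operatorname{Sol}(K,M)=\{p\in K:\langle Mw,p-w\rangle\le0\ \text{ for all } w\in K\}.$$
*In particular, $\operatorname{Sol}(K,M)$ is closed and convex.*

*Proof* If $p\in\operatorname{Sol}(K,M)$, then $\langle Mw,p-w\rangle\le\langle Mp,p-w\rangle\le0$. For the converse, replace $w$ by $p+t(w-p)$ with $0<t<1$, divide by $t$, and let $t\to0$. □

**Lemma 2.2** (see Xu [12]) *Let $s_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $\limsup r_n\le0$. If $s_{n+1}\le(1-b_n)s_n+b_nr_n$ for all large $n$, then $s_n\to0$.*

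*Proof* Given $\varepsilon>0$, there is $m$ such that $s_{n+1}-\varepsilon\le(1-b_n)(s_n-\varepsilon)$ for $n\ge m$. Thus $s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{j=m}^n(1-b_j)$, and the product tends to $0$. □

## 3 Main results

**Theorem 3.1** *Let $C\subset H$ be nonempty, closed and convex, and let the following data be given:*

- *a $k$-Lipschitzian, $\eta$-strongly monotone $F:C\to H$, a $\rho$-contraction $g:C\to H$, a nonexpansive $S:C\to C$, and an $\alpha$-inverse strongly monotone $A:C\to H$;*
- *a sequence of nearly nonexpansive mappings $T_n:C\to C$ with respect to $\{a_n\}$, converging pointwise to a mapping $T$ with $\operatorname{Fix}(T)=\bigcap_n\operatorname{Fix}(T_n)$;*
- *numbers $0<\mu<2\eta/k^2$ and $0<\gamma\le\tau:=1-\sqrt{1-\mu(2\eta-\mu k^2)}$, and parameters $\alpha_n,\lambda_n\in(0,1)$ and $t_n\in(0,2\alpha]$.*

*Assume that the set $D$ in* (1.1) *is nonempty and that:*

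(C1) *$\alpha_n\to0$ and $\sum\alpha_n\lambda_n=\infty$;*

(C2) *for every nonempty bounded $B\subset C$,*
$$a_n+|\lambda_n-\lambda_{n-1}|+|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|+|t_n-t_{n-1}|+\mathcal D_B(T_{n-1},T_n)=o(\alpha_n\lambda_n^2);$$

(C3) *for some $\bar k,\theta>0$, we have $\lambda_n^{1/\theta}=o(\alpha_n)$ and*
$$\|x-T_nx\|\ge\bar k\,d(x,D)^\theta\qquad(x\in C,\ n\in\mathbb N).$$

*Starting from $x_1\in C$, define*
$$\begin{cases}z_n=P_C(x_n-t_nAx_n),\qquad y_n=T_nz_n,\\ x_{n+1}=P_C\big[\lambda_n\gamma\big(\alpha_ng(x_n)+(1-\alpha_n)Sx_n\big)+(I-\lambda_n\mu F)y_n\big].\end{cases}\tag{3.1}$$
*If $\{x_n\}$ is bounded and $\|x_n-z_n\|=O(\lambda_n)$, then $\Omega\ne\emptyset$, problem* (1.1) *has exactly one solution $x^*$, and $x_n\to x^*$ in norm.*

*Proof* Put
$$V=\mu F-\gamma S,\qquad G=\mu F-\gamma g,\qquad c=\gamma(1-\rho),\qquad b_n=c\,\alpha_n\lambda_n\in(0,1).$$
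Write (3.1) as $x_{n+1}=P_C\Psi_nx_n$, where $Q_n=P_C(I-t_nA)$ and
$$\Psi_n=\lambda_n\gamma\big(\alpha_ng+(1-\alpha_n)S\big)+(I-\lambda_n\mu F)T_nQ_n .$$

**Step 1.** *For every $w\in D$,*
$$\lambda_n\big\langle\alpha_nGw+(1-\alpha_n)Vw,\ x_{n+1}-w\big\rangle\le\|x_{n+1}-w\|\Big[(1-b_n)\|x_n-w\|-\|x_{n+1}-w\|+a_n\Big].\tag{3.2}$$

Expanding squares, as in [13, 14], gives for $x,y\in C$
$$\begin{aligned}\|(I-\mu F)x-(I-\mu F)y\|^2&\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2=(1-\tau)^2\|x-y\|^2,\\ \|(I-t_nA)x-(I-t_nA)y\|^2&\le\|x-y\|^2-t_n(2\alpha-t_n)\|Ax-Ay\|^2.\end{aligned}$$
So $Q_n$ is nonexpansive, and $I-\lambda_n\mu F=(1-\lambda_n)I+\lambda_n(I-\mu F)$ is $(1-\lambda_n\tau)$-Lipschitzian. Since $\gamma\le\tau$, we have $\lambda_n\gamma(\alpha_n\rho+1-\alpha_n)+1-\lambda_n\tau\le1-b_n$, and therefore
$$\|\Psi_nx-\Psi_ny\|\le(1-b_n)\|x-y\|+a_n.\tag{3.3}$$
A point $w\in D$ is fixed by $Q_n$ and $T_n$, so $w-\Psi_nw=\lambda_n(\alpha_nGw+(1-\alpha_n)Vw)$. By (2.1), $\langle\Psi_nx_n-x_{n+1},x_{n+1}-w\rangle\ge0$, that is,
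$$\langle w-\Psi_nw,\,x_{n+1}-w\rangle\le\langle\Psi_nx_n-\Psi_nw,\,x_{n+1}-w\rangle-\|x_{n+1}-w\|^2 .$$
Now (3.3) gives (3.2).

**Step 2.** $\|x_{n+1}-x_n\|=o(\lambda_n)$.

For $w\in D$ we have $\|z_n-w\|\le\|x_n-w\|$ and $\|y_n-w\|\le\|z_n-w\|+a_n$. Hence $\{x_n\}$, $\{y_n\}$, $B:=\{z_n:n\in\mathbb N\}$ and their images under Lipschitzian mappings are bounded. Inserting $T_nz_{n-1}$, we get
$$\|T_nQ_nx_{n-1}-y_{n-1}\|\le|t_n-t_{n-1}|\,\|Ax_{n-1}\|+a_n+\mathcal D_B(T_{n-1},T_n).$$
Thus, by (C2),
$$\begin{aligned}\|\Psi_nx_{n-1}-\Psi_{n-1}x_{n-1}\|\le{}&\|T_nQ_nx_{n-1}-y_{n-1}\|+|\lambda_n-\lambda_{n-1}|\,\|\gamma Sx_{n-1}-\mu Fy_{n-1}\|\\&+\gamma|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|\,\|g(x_{n-1})-Sx_{n-1}\|=o(b_n\lambda_n).\end{aligned}$$
Together with (3.3), this yields
$$\|x_{n+1}-x_n\|\le\|\Psi_nx_n-\Psi_{n-1}x_{n-1}\|\le(1-b_n)\|x_n-x_{n-1}\|+o(b_n\lambda_n).$$
For large $n$, (C2) also gives $\lambda_{n-1}/\lambda_n\le1+b_n/2$, so
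$$\frac{\|x_{n+1}-x_n\|}{\lambda_n}\le\Big(1-\frac{b_n}2\Big)\frac{\|x_n-x_{n-1}\|}{\lambda_{n-1}}+o(b_n).$$
Lemma 2.2 proves the claim.

**Step 3.** *$d(x_{n+1},D)=o(\alpha_n)$ and $\omega_w(\{x_n\})\subset\Omega$.*

Since $y_n\in C$,
$$\|x_{n+1}-y_n\|\le\|\Psi_nx_n-y_n\|=O(\lambda_n).\tag{3.4}$$
As $y_n=T_nz_n$, it follows that
$$\|x_{n+1}-T_nx_{n+1}\|\le\|x_{n+1}-y_n\|+\|z_n-x_n\|+\|x_n-x_{n+1}\|+a_n=O(\lambda_n).$$
By (C3), $d(x_{n+1},D)=O(\lambda_n^{1/\theta})=o(\alpha_n)$.

The limit $T:C\to C$ is nonexpansive, so $D=\operatorname{Sol}(C,I-T)\cap\operatorname{Sol}(C,A)$ is closed and convex by (2.2) and Lemma 2.1. Suppose $x_{n_j+1}\rightharpoonup p$. Then $P_Dx_{n_j+1}\rightharpoonup p$ as well, so $p\in D$.

The square bracket in (3.2) is at most $\|x_{n+1}-x_n\|+a_n=o(\lambda_n)$. Dividing (3.2) by $\lambda_n$ and letting $n=n_j\to\infty$, we obtain
$$\langle Vw,p-w\rangle\le0\qquad(w\in D).$$
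The mapping $I-V=(I-\mu F)+\gamma S$ has Lipschitz constant $1-\tau+\gamma\le1$, so $V$ is monotone. By Lemma 2.1, $p\in\Omega$.

**Step 4.** *Problem* (1.1) *has a unique solution $x^*$, and $x_n\to x^*$.*

The set $\Omega$ is nonempty by Step 3, and closed and convex by Lemma 2.1. The mapping $P_\Omega(I-G)$ has Lipschitz constant $1-\tau+\gamma\rho<1$. By (2.2), its unique fixed point $x^*$ is the unique solution of (1.1).

Because $\{x_n\}$ is bounded and all its weak cluster points lie in $\Omega$,
$$\liminf_{n\to\infty}\langle Gx^*,x_{n+1}-x^*\rangle\ge0.\tag{3.5}$$
Because $x^*\in\operatorname{Sol}(D,V)$,
$$\langle Vx^*,x_{n+1}-x^*\rangle\ge\langle Vx^*,x_{n+1}-P_Dx_{n+1}\rangle\ge-\|Vx^*\|\,d(x_{n+1},D).\tag{3.6}$$
Put $e_n=\|x_n-x^*\|$. At $w=x^*$, inequality (3.2) reads $e_{n+1}^2\le(1-b_n)e_ne_{n+1}+b_nr_n$, where
$$c\,r_n=\frac{a_ne_{n+1}}{\alpha_n\lambda_n}-\langle Gx^*,x_{n+1}-x^*\rangle-\frac{1-\alpha_n}{\alpha_n}\langle Vx^*,x_{n+1}-x^*\rangle .$$
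By (C2), (3.5), (3.6) and Step 3, $\limsup r_n\le0$. Finally, $2(1-b_n)e_ne_{n+1}\le(1-b_n)e_n^2+e_{n+1}^2$, so
$$e_{n+1}^2\le(1-b_n)e_n^2+2b_nr_n .$$
Lemma 2.2 gives $e_n\to0$. □

The theorem of Sahu *et al.* is a special case.

**Corollary 3.1** (Sahu *et al.* [10, Theorem 3.1]) *Take the data listed in Theorem* 3.1, *with $D\neq\emptyset$, $\Omega\ne\emptyset$ and $t_n\in[a,b]\subset(0,2\alpha)$. In place of* (C1)–(C3), *assume that for some $\bar k,\theta>0$:*

(i) *$\lambda_n\to0$, $\alpha_n\to0$ and $\sum\alpha_n\lambda_n=\infty$;*

(ii) *$|\alpha_n\lambda_n-\alpha_{n-1}\lambda_{n-1}|=o(\alpha_n\lambda_n^2)$ and $|\lambda_n-\lambda_{n-1}|=o(\alpha_n\lambda_n^2\lambda_{n-1})$;*

(iii) *$\mathcal D_B(T_n,T_{n+1})=o(\alpha_{n+1}\lambda_{n+1}^2)$ and $\sum\mathcal D_B(T_n,T_{n+1})<\infty$ for every nonempty bounded $B\subset C$, and $\sum|t_{n+1}-t_n|<\infty$;*

(iv) *$\lambda_n^{1/\theta}=o(\alpha_n)$, $a_n=o(\alpha_n\lambda_n^2)$ and $|t_n-t_{n-1}|=o(\alpha_n\lambda_n^2)$;*

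(v) *$\|x-T_nx\|\ge\bar k\,d(x,D)^\theta$ for all $x\in C$ and $n\in\mathbb N$.*

*If the sequence $\{x_n\}$ in* (3.1) *is bounded and $\|x_n-z_n\|=o(\lambda_n)$, then it converges in norm to the unique solution of* (1.1).

*Proof* Condition (i) gives (C1). Since $\lambda_{n-1}<1$, conditions (ii)–(iv) give (C2). Conditions (iv) and (v) give (C3). □

**Remark 3.1** Theorem 3.1 does not need the two summability conditions in (iii), the separation of $t_n$ from $0$ and $2\alpha$, or the assumption $\Omega\ne\emptyset$. It also drops the factor $\lambda_{n-1}$ from the second condition in (ii), and it allows a residual $\|x_n-z_n\|$ of order $O(\lambda_n)$ instead of $o(\lambda_n)$.

**Remark 3.2** The increment estimate in Step 2, the use of the error bound in (3.6) and the final recursion follow [10], which builds on [4, 5]. Inequality (3.2) at $w=x^*$ is essentially the first estimate in Step 7 of [10]. For an unprojected scheme in finite dimensions, a squared version at an arbitrary fixed point appears in [8, Lemma 11], although the cluster points are located there by a separate argument [8, Lemma 9]. The simplification here is Step 3, which does the work of Steps 4–6 of [10] using only estimates that the final recursion needs anyway. In addition, the increment recursion is run once instead of twice, and no estimate of $\|Ax_n-Aw\|$ is required.

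## 4 Applications

The applications in [10] to finitely many nonexpansive mappings and to strict pseudocontractions are deduced from the theorem recovered in Corollary 3.1, so they need no new proof. We record one further consequence. For a linear error bound, the weaker residual condition in Theorem 3.1 holds automatically when the step sizes stay away from $2\alpha$.

**Theorem 4.1** *Take the data of Theorem* 3.1 *with $D\ne\emptyset$. Assume* (C1)–(C3) *with $\theta=1$, and let $\sup_nt_n<2\alpha$. If the sequence $\{x_n\}$ in* (3.1) *is bounded, in particular if $C$ is bounded, then it converges in norm to the unique solution of* (1.1).

*Proof* It suffices to show that $q_n:=\|x_n-z_n\|=O(\lambda_n)$. Step 2 and (3.4) did not use this condition, so
$$\varepsilon_n:=\|x_n-y_n\|+a_n=O(\lambda_n).$$
Fix $n$, and put $w=P_Dx_n$, $h=Ax_n-Aw$ and $\kappa=1-\sup_jt_j/(2\alpha)>0$. From (2.1) and $\langle Aw,z_n-w\rangle\ge0$,
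$$\langle x_n-z_n,z_n-w\rangle\ge t_n\langle h,z_n-w\rangle\ge t_n\big(\alpha\|h\|^2-\|h\|q_n\big)\ge-\frac{t_nq_n^2}{4\alpha}.$$
Hence $\kappa q_n^2\le\|x_n-w\|^2-\|z_n-w\|^2$. Since $y_n=T_nz_n$, we also have
$$0\le\|x_n-w\|-\|z_n-w\|\le\varepsilon_n,\qquad \bar k\|x_n-w\|\le\|x_n-T_nx_n\|\le\varepsilon_n+q_n.$$
Therefore $\kappa\bar k\,q_n^2\le2\varepsilon_n(\varepsilon_n+q_n)$, which gives $q_n\le\max\{1,4/(\kappa\bar k)\}\,\varepsilon_n$. □

## 5 Numerical example

The following example is covered by Theorem 3.1 but not by Corollary 3.1. Each level of (1.1) determines one coordinate of the solution.

**Example 5.1** Let $H=\mathbb R^3$ and $C=[-1,1]^3$. For $x=(u,v,s)\in C$, put
$$T_nx=(-u,v,s),\quad Ax=(u,0,0),\quad Sx=(1,0,s),\quad g(x)=(0,1,\tfrac12),\quad Fx=x.$$
Take $k=\eta=\alpha=\mu=\gamma=\tau=1$, $\rho=\frac12$, $a_n=0$ and $t_n=1$. Then
$$D=\{0\}\times[-1,1]^2,\qquad\Omega=\{(0,0)\}\times[-1,1],\qquad x^*=(0,0,\tfrac12).$$

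Choose $\alpha_n=(n+1)^{-1/4}$ and $\lambda_n=(n+1)^{-1/2}$, so that (C1) holds. The left side of (C2) is $O(n^{-3/2})$, while $\alpha_n\lambda_n^2=(n+1)^{-5/4}$, so (C2) holds. Since $\|x-T_nx\|=2d(x,D)$, condition (C3) holds with $\theta=1$. The scheme (3.1) becomes
$$u_{n+1}=\lambda_n(1-\alpha_n),\qquad v_{n+1}=(1-\lambda_n)v_n+\alpha_n\lambda_n,\qquad s_{n+1}=(1-\alpha_n\lambda_n)s_n+\tfrac12\alpha_n\lambda_n .$$
Thus $\|x_n-z_n\|/\lambda_n=|u_n|/\lambda_n\to1$, and Theorem 3.1 gives $x_n\to(0,0,\frac12)$ from every starting point.

Two hypotheses of Corollary 3.1 fail here. The residual is not $o(\lambda_n)$, and
$$\frac{|\lambda_n-\lambda_{n-1}|}{\alpha_n\lambda_n^2\lambda_{n-1}}\sim\frac{n^{1/4}}2\to\infty .$$
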